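# Paths and Flowers: A Dichotomy for Dynamic Epistemic Logic Games over Closed Classes of Information Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed synthesis for Dynamic Epistemic Logic (DEL) games with goals in the epistemic temporal logic LTLK is known to be decidable for public actions, and for propositional actions with hierarchical information. We derive both facts from one property of the *information graphs* of a game. These record, round by round, which information sets intersect, for the agents who belong to the team or occur in preconditions.

We prove that synthesis is decidable, with finite-state strategies, whenever these graphs contain neither arbitrarily long paths nor arbitrarily large *flowers*. A flower joins one information set, by many disjoint paths, to each of many information sets of the same agent. The result allows any number of agents and arbitrary epistemic preconditions. The condition is exact for every class of graphs over finitely many agents that is closed under topological minors, and for every class over two agents that is closed under subgraphs. In particular, flowers alone make the goal $\mathbf{FG}\,p$ undecidable for a team of two, on graphs whose paths have at most six edges.

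## 1 Introduction

| Information graphs | Goals | Synthesis |
|---|---|---|
| bounded paths and bounded flowers | LTLK | decidable (Th. 9) |
| subgraphs of two-agent flowers with petals of any fixed length | $\mathbf{FG}\,p$ | undecidable (Th. 19) |
| a class closed under topological minors (finitely many agents) or subgraphs (two agents) | LTLK | decidable iff paths and flowers are bounded (Th. 7) |

*Table 1. Main results.*

Agents that cooperate against a hostile environment, such as robots in a fleet or nodes in a network, must each act on their own observations. The *distributed strategy synthesis problem* asks whether they have strategies that jointly enforce a given goal. It is undecidable in general [19, 20]. The two classical remedies are to order the agents by how much they observe [14, 20], and to make all actions public [2, 17].

DEL games describe such problems by an initial epistemic model and a model of the available actions. Maubert, Pinchinat and Schwarzentruber introduced them for reachability goals [16]. Maubert, Murano, Pinchinat, Schwarzentruber and Stranieri then extended the decidability results to LTLK, for public actions and for propositional actions with hierarchical information [15]. In each case they represent the infinite arena finitely and apply an algorithm specific to that case. Two questions remain. What do the two cases have in common? And do decidability results for reachability always extend to temporal goals?

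We answer both by looking at how information sets intersect. A path in the information graph is a chain of indistinguishability, and long paths are the familiar cause of undecidability. We identify a second cause, which we call a flower. In a flower, one agent can repeatedly be made to reproduce what her partner would have done after a signal that he never received. A liveness condition turns this into a simulation of a Turing machine. Reachability goals remain decidable on these graphs, so the answer to the second question is negative.

Our main result is that excluding these two patterns is enough for decidability. Public actions and hierarchical information both exclude them. So do some games in which no agent is ever better informed than another and the common-knowledge components grow without bound. For classes of graphs with the closure properties of Table 1, we obtain a complete classification.

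The difficulty in the decidability proof is that the winning condition is not observable. A strategy can be compressed by identifying similar information sets, but doing so infinitely often may destroy liveness. We decompose the information graphs in a way that is compatible with time, and compress one layer of the decomposition after another. The absence of flowers provides a decreasing rank, from which we prove that each compression is sound.

**Related work.** Finkbeiner and Schewe classify fixed communication architectures by information forks [12]. For finite games, decidability is known under recurring common knowledge of the state [4], under dynamic hierarchies, and, for observable conditions, under recurring hierarchies [6]. Berwanger, Kaiser and Puchala solve games with finitely many epistemic models up to homomorphic equivalence, for observable conditions [3]. Theorem 19 shows that observability cannot be dropped there.

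Berwanger, Mathew and Ramanujam treat unobservable conditions when the connected components have bounded size [5]. We take from them the idea of folding a strategy towards least signatures. Bollig et al. recently used it in a dichotomy for two processes under message adversaries [7]. Their model has unbounded messages and is not a special case of ours.

Information graphs are the 1-skeleta of protocol complexes [13]. Bounding paths amounts to bounding tree-depth, and our counting of types follows that theory [18]. Uncoloured flowers appear among Ding and Oporowski's obstructions to bounded tree-partition width [9].

**Plan.** Section 2 recalls finite games. Section 3 defines DEL games and their information graphs, and states the dichotomy. Section 4 proves decidability and Section 5 proves undecidability. Section 6 concludes.

## 2 Preliminaries

### 2.1 Games with imperfect information

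**Definition 1.** A *finite game* for a non-empty finite team $T$ consists of:

- a finite set $Q$ of states and a non-empty set $Q_0\subseteq Q$ of initial states,
- a finite alphabet $\Sigma$ and a transition function $\Delta:Q\times\Sigma^T\to 2^Q\setminus\{\emptyset\}$,
- observation functions $\mathrm{obs}_a:Q\to O$ for $a\in T$, and
- a priority function $Q\to\mathbb N$.

A *strategy* for the team is a tuple $\sigma$ of functions $\sigma_a:O^+\to\Sigma$. A finite or infinite sequence $q_0q_1\dots$ *follows* $\sigma$ if $q_0\in Q_0$ and each $q_{n+1}$ belongs to $\Delta(q_n,(\sigma_a(\mathrm{obs}_a(q_0\dots q_n)))_{a\in T})$. The strategy is *winning* if every infinite such sequence satisfies the *parity condition*: its least priority occurring infinitely often is even. Priorities need not be observable. A strategy is *finite-state* if finite automata with output compute it.

### 2.2 Automata and signatures

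We use the theorems of Büchi and McNaughton (see [21]). A language of infinite words defined in monadic second-order logic (MSO) is effectively recognised by a nondeterministic Büchi automaton and by a deterministic parity automaton. Its emptiness is decidable, and if it is non-empty one can compute an ultimately periodic member.

We also use the following standard fact.

**Lemma 2** ([11]; see also [5, Theorem 5]). *Consider a possibly infinite directed graph whose vertices have priorities in $\{0,\dots,h\}$. All its infinite paths satisfy the parity condition if, and only if, its vertices can be given* signatures*, which are $(h+1)$-tuples of ordinals, with the following property. Along an edge leaving a vertex of priority $c$, the first $c+1$ components do not increase lexicographically, and they decrease if $c$ is odd.*

Paths in undirected graphs are always simple. Every finite undirected graph has a *depth-first forest*, a rooted spanning forest in which adjacent vertices lie on a common branch. If the graph has no path with $m$ edges, this forest has at most $m$ levels.

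## 3 DEL games

### 3.1 Models and actions

An *epistemic model* $\mathcal M$ has a finite set $W$ of worlds, an equivalence relation $\approx_a$ on $W$ for each agent $a$, and a valuation of finitely many atomic propositions at each world. *Epistemic formulas* are built from atoms with Boolean connectives and operators $K_a$. The formula $K_a\psi$ holds at $w$ if $\psi$ holds throughout the $\approx_a$-class of $w$.

An *action model* $\mathcal A$ has a finite set of actions, with an equivalence relation $\approx_a$ for each agent. Each action has an epistemic formula as its precondition and, for each atom, a propositional formula as its postcondition. An action is *available* where its precondition holds. Actions are *propositional* if no precondition contains an operator $K_a$, and *public* if all relations of $\mathcal A$ are the identity.

The *product* $\mathcal M\otimes\mathcal A$ consists of the pairs $(w,e)$ with $e$ available at $w$. Its relations are defined componentwise. An atom holds at $(w,e)$ if its postcondition under $e$ holds at $w$ [1, 10]. We write $\mathcal M\mathcal A^n$ for the result of $n$ products, and call its worlds $we_1\dots e_n$ *histories*.

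### 3.2 Games and goals

Formulas of LTLK are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid K_a\varphi ,$$
with $\mathbf F$ and $\mathbf G$ defined as usual. A *play* is an infinite word $we_1e_2\dots$ whose non-empty finite prefixes are histories. Formulas are evaluated at a moment $n$ of a play, and temporal operators have their usual meaning. The formula $K_a\varphi$ holds if $\varphi$ holds at moment $n$ of every play whose $n$-th history is $\approx_a$-equivalent to the current one. This is the uninformed semantics used in [15].

**Definition 3** ([15, 16]). A *DEL game* consists of a finite set of agents, a non-empty team $T$ among them, models $\mathcal M$ and $\mathcal A$, a non-empty set of initial worlds, and an LTLK goal $\varphi$. A variable $\mathit{turn}$, encoded by atoms, names the agent who moves next. Some action is always available, and:

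- (H1) $\mathit{turn}$ is constant on $\mathcal M$;
- (H2) each action sets $\mathit{turn}$ to a constant, which is the same for any two actions that some agent confuses;
- (H3) the agent who moves has the same available actions at histories that she confuses.

A strategy for $a$ selects an available action at each history where $a$ moves, and is constant on $\approx_a$-classes. The team *wins* if its members have strategies such that every play that starts in an initial world and follows them satisfies $\varphi$ at moment $0$. The *synthesis problem* asks whether the team wins.

### 3.3 Information graphs

From now on, the vertices of an undirected graph are coloured by agents, and adjacent vertices have different colours. Isomorphisms preserve colours. An agent is *active* in a DEL game if she belongs to the team or her knowledge operator occurs in a precondition. The goal may also mention other agents.

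**Definition 4.** The $n$-th *information graph* $\Gamma_n$ of a DEL game has one vertex of colour $a$, called a *cell*, for each active agent $a$ and each $\approx_a$-class of $\mathcal M\mathcal A^n$. Two cells of different colours are adjacent if their classes intersect.

A finite game has one information graph for each strategy $\sigma$ and each $n$. It is defined in the same way from the sequences $q_0\dots q_n$ that follow $\sigma$, which each $a\in T$ partitions according to her observations.

**Definition 5.** An *$m$-flower* consists of a *centre* and $m$ *tips*, all $m+1$ distinct and of the same colour, together with $m$ paths from the centre to each tip. These $m^2$ paths are its *petals*. An inner vertex of a petal lies on no other petal.

A graph is *$m$-slim* if it contains, as a subgraph, neither a path with $m$ edges nor an $m$-flower. A class of graphs is *slim* if its members are $m$-slim for a common $m$. A game is *slim* if its information graphs form a slim class.

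**Example 6.** An alarm may go off once, and is then heard by $a$ alone, by $b$ alone, or by both. Nothing else is observed. Let $a_t$ be the cell in which $a$ heard it in round $t$, let $a_\infty$ be the cell in which she has heard nothing, and likewise for $b$. After $n\ge1$ rounds, the graph consists of the edge $a_\infty b_\infty$ and the $n$ paths $b_\infty a_t b_t a_\infty$.

Its paths have at most eight vertices, and at most two vertices have degree above two, so it is $8$-slim. Yet it is connected and grows without bound. Moreover every cell has at least two neighbours, so the agents' information sets are incomparable at every history.

Let $\mathcal C$ be a class of finite graphs, closed under isomorphism. A game is *over* $\mathcal C$ if all connected components of its information graphs belong to $\mathcal C$. Synthesis is *decidable over* $\mathcal C$ if some algorithm halts with the correct answer on every DEL game over $\mathcal C$. A graph $H$ is a *topological minor* of $G$ if $G$ contains a subdivision of $H$ in which the vertices of $H$ keep their colours.

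**Theorem 7.** *Let $\mathcal C$ use finitely many colours and be closed under topological minors, or use two colours and be closed under subgraphs. Then synthesis for LTLK goals is decidable over $\mathcal C$ if, and only if, $\mathcal C$ is slim. If $\mathcal C$ is not slim, synthesis over $\mathcal C$ is undecidable already for propositional actions, a team of two, one opponent, and the goal $\mathbf{FG}\,p$.*

The proof is completed in Section 5.3.

## 4 DEL games with slim information graphs

The two results of this section need no closure assumption.

**Theorem 8.** *There is an algorithm that, given a slim finite game, decides whether the team wins, and if so computes a finite-state winning strategy. It need not be given the slimness bound.*

**Theorem 9.** *The same holds for slim DEL games with LTLK goals.*

Theorem 9 contains the decidability of both cases of [15], through the following consequence.

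**Corollary 10.** *Synthesis for LTLK goals is decidable for DEL games in which the relations of the active agents on $\mathcal A$ are totally ordered by inclusion. The initial model and the preconditions are otherwise arbitrary.*

*Proof.* Suppose there are $c$ active agents, and let $m=(|W|+1)^c>c|W|$. Their classes of action sequences of length $n$ form a forest with one level per agent, the coarsest on top. Each cell of $\Gamma_n$ lies over a node of this forest, and at most $|W|$ cells lie over each node. Adjacent cells lie over a common branch.

A path in $\Gamma_n$ stays over one tree. Removing the cells over its root leaves at most $|W|+1$ paths, each over a subtree. By induction, paths have fewer than $m$ vertices.

In an $m$-flower, some tip would lie over a different node from the centre, on the same level. Each petal of that tip would contain an inner cell over a proper ancestor of the centre's node. There are fewer than $m$ such cells. So $\Gamma_n$ is $m$-slim. ∎

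### 4.1 Reduction to finite games

**Lemma 11.** *Suppose that, for some $m$, no $\Gamma_n$ has a path with $m$ edges. Without knowing $m$, one can compute a deterministic finite automaton that recognises the histories and outputs their valuations.*

*Proof.* Consider bisimilarity with respect to the active agents. Bisimilar pointed models satisfy the same preconditions, and stay bisimilar when the same action is executed [10]. The bisimilarity classes of the histories, each taken in its model $\mathcal M\mathcal A^n$, are therefore the states of a deterministic automaton that can be explored effectively. We show that it is finite.

Take a depth-first forest of each $\Gamma_n$. The cells of a history are pairwise adjacent, so they lie on one branch. The *description* of a history consists of its valuation and the level of its cell for each active agent. The *type* of a cell $v$ consists of the set of descriptions of the histories whose lowest cell is $v$, and the set of types of the children of $v$. There are at most $m$ levels, hence finitely many types.

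Relate two histories, possibly of different lengths, if they have the same description and the branches down to their lowest cells carry the same sequence of types. This equivalence has finite index, and we claim that it is a bisimulation.

Let $h$ and $h'$ be related, with $a$-cells $v$ and $v'$, and let $g\approx_a h$. The lowest cell of $g$ is $v$ or lies below $v$. Descend from $v'$ through the same sequence of types. The cell reached is the lowest cell of a history $g'$ with the description of $g$. Then $g'$ is related to $g$, and its $a$-cell is $v'$. ∎

*Proof of Theorem 9 from Theorem 8.* By Lemma 11, being a play and satisfying an atom at a given moment are MSO-definable. Two histories are $\approx_a$-equivalent exactly when they are so letter by letter. Hence $K_a$ translates into an MSO quantification over plays, and the goal is recognised by a deterministic parity automaton.

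Form a finite game whose states store the last letter of the history and the states of the two automata. Initial states come from initial worlds, and priorities from the parity automaton. Agent $a$ observes the $\approx_a$-class of the last letter. When a team member moves, the action she names is executed if it is available, and otherwise the first available action in a fixed order is executed. When an opponent moves, any available action may be executed.

By (H1)–(H3), strategies of the two games translate into each other with the same outcomes, and the translation preserves being finite-state. Every information graph of the finite game is a subgraph of some $\Gamma_n$, so Theorem 8 applies. ∎

It remains to prove Theorem 8. The proof has two main steps.

1. We decompose each information graph into nested regions that could be duplicated at will without creating a long path or a large flower. This property of regions is inherited from one round to the next.
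2. Starting from the deepest regions, we identify sibling regions of the same type, until a bounded number of cells remains in each round.

### 4.2 Snapshots

Fix a finite game and an integer $m\ge2$. Let $k=|T|$ and $K=m^3$. A bound is called *computable* if it can be computed from the game and $m$.

A *point* is a tuple $x=(q,(v_a)_{a\in T})$, where $q\in Q$ and each $v_a$ is an object of colour $a$, again called a cell. Its priority is that of $q$. A *snapshot* is a set of points. Its graph has the cells of these points as vertices, and joins distinct cells that occur in a common point.

A *morphism* of snapshots is a colour-preserving map of cells that sends points to points, leaving their states unchanged. An *embedding* is an injective morphism. A *fragment* of a snapshot is a subset with at most $K$ points.

A *decision* $\alpha$ on a snapshot $C$ assigns a letter of $\Sigma$ to each cell. The *successors* of $x=(q,(v_a)_a)$ are the points
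$$\bigl(q',((v_a,\mathrm{obs}_a(q')))_{a\in T}\bigr)\quad\text{with}\quad q'\in\Delta\bigl(q,(\alpha(v_a))_{a\in T}\bigr).$$
The successors of all points of $C$ form the snapshot $C\alpha$. We call $v$ the *predecessor* of the cell $(v,o)$.

Let $C_0$ consist of the points $(q,((a,\mathrm{obs}_a(q)))_a)$ with $q\in Q_0$. A strategy amounts to a sequence of decisions $\alpha_n$ on snapshots $C_n$, where $C_{n+1}=C_n\alpha_n$. The graph of $C_n$ is the $n$-th information graph of that strategy.

A snapshot $C$ is *safe* if every snapshot obtained from it by zero or more decisions has an $m$-slim graph. Thus the game is slim exactly when $C_0$ is safe for some $m$.

**Lemma 12.** *A snapshot is safe if each of its fragments embeds into a safe snapshot. Moreover, it is decidable whether $C_0$ is safe.*

*Proof.* Decisions on a subset of a snapshot extend to the whole snapshot. So whatever embeds into a safe snapshot is safe.

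A graph that is not $m$-slim contains a path with $m$ edges, or else an $m$-flower whose petals have fewer than $m$ edges. In both cases at most $K$ points witness the failure. Also, every fragment of $C\alpha$ is contained in $F\alpha$ for some fragment $F$ of $C$. Hence an unsafe snapshot has an unsafe fragment, which proves the first claim.

For the second, start from the fragments of $C_0$ and repeatedly add the fragments of $F\alpha$, for all fragments $F$ found so far and all decisions $\alpha$. Up to isomorphism this terminates. The snapshot $C_0$ is safe exactly when all fragments found are $m$-slim. ∎

### 4.3 Nestings

A point *meets* a set of cells if one of its cells belongs to that set. A *nesting* of a finite snapshot $C$ is a family $\mathcal L$ of non-empty connected sets of cells, called *regions*, such that any two regions met by a common point are comparable under inclusion.

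Regions are then disjoint or nested. We arrange them in a tree by inclusion, below an extra *root* of depth $0$. The root contains all cells and is not a region. The root and the regions are the *nodes*. The *bag* of a node consists of its cells that lie in none of its children.

The nodes met by a point $x$ form a descending path $X_0(x),\dots,X_d(x)$ from the root. We call $d$ the *depth* of $x$. All cells of $x$ lie in the bags of these nodes.

The *boundary* $\partial X$ of a set of cells $X$ consists of the cells outside $X$ that are adjacent to $X$. The *rank* $\mathrm{rk}(X)$ is the number of colours occurring in $\partial X$.

For $\iota:\mathcal L\to\mathbb N$ and a cell $v$, let $v^\iota$ be the pair formed by $v$ and the restriction of $\iota$ to the regions containing $v$. For $x=(q,(v_a)_a)$ let $x^\iota=(q,(v_a^\iota)_a)$, and put
$$C^{\mathcal L}=\{x^\iota\mid x\in C,\ \iota:\mathcal L\to\mathbb N\}.$$
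This snapshot is obtained by recursively replacing each region with infinitely many copies. We call $\mathcal L$ *admissible* if $C^{\mathcal L}$ is safe.

Given a decision $\alpha$, write $X^+$ for the set of cells of $C\alpha$ whose predecessor lies in $X$. Let $\mathcal L\alpha$ be the family of connected components of the sets $X^+$, for $X\in\mathcal L$.

**Lemma 13.** *Let $\mathcal L$ be an admissible nesting of $C$, and let $\alpha$ be a decision.*

1. *Every region has depth at most $m$.*
2. *The family $\mathcal L\alpha$ is an admissible nesting of $C\alpha$.*
3. *If $Y$ is a region and $Z$ is a component of $Y^+$, then $\mathrm{rk}(Z)\le\mathrm{rk}(Y)$. The inequality is strict if $Z$ is also a component of $X^+$ for a region $X\supsetneq Y$.*

*Proof.* (1) Let $X_1\supsetneq\dots\supsetneq X_d$ be regions, let $v\in X_1$ and let $\iota:\mathcal L\to\mathbb N$. We show by induction on $d$ that $C^{\mathcal L}$ has a path with at least $d$ vertices that starts at $v^\iota$. This path will use only cells $u^\kappa$ such that $u\in X_1$ and $\kappa$ agrees with $\iota$ on the regions containing $X_1$.

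The case $d=1$ is clear. Otherwise, as $X_1$ is connected, some $u\in X_1\setminus X_2$ has a neighbour $u'\in X_2$. Follow the $\iota$-copy of a path from $v$ to $u$ in $X_1$. Let $\kappa$ differ from $\iota$ exactly on $X_2$. Then $u^\iota=u^\kappa$ is adjacent to $u'^\kappa$. Continue with the path from $u'^\kappa$ given by induction. It avoids the first part, because its cells have a different index on $X_2$. Safety now gives $d\le m$.

(2) Suppose that a successor of a point $x$ meets a component $Z$ of $X^+$ and a component $Z'$ of $Y^+$. Then $x$ meets $X$ and $Y$, so we may assume $Y\subseteq X$. The set $Z\cup Z'$ is a connected subset of $X^+$, hence $Z'\subseteq Z$. So $\mathcal L\alpha$ is a nesting.

Let $\hat\alpha(v^\iota)=\alpha(v)$. We embed $(C\alpha)^{\mathcal L\alpha}$ into the safe snapshot $C^{\mathcal L}\hat\alpha$. Send $(v,o)^\kappa$ to $(v^\iota,o)$, where, for each region $X\ni v$, the index $\iota(X)$ is the value of $\kappa$ on the component of $X^+$ containing $(v,o)$. Every region of $\mathcal L\alpha$ containing $(v,o)$ is such a component, so the map is injective.

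If $x'$ is a successor of $x$, then the cells of $x'$ that lie in a given $X^+$ belong to one component. A single $\iota$ therefore serves for all cells of $x'$, and $x'^\kappa$ is sent to a successor of $x^\iota$.

(3) A cell of $\partial Z$ lies outside $Y^+$, so its predecessor belongs to $\partial Y$. This gives the inequality. If $Z$ is also a component of $X^+$, the predecessor belongs to $\partial Y\setminus X$. Since $X$ is connected, there is a cell $z\in\partial Y\cap X$. It suffices to show that no $r\in\partial Y\setminus X$ has the colour of $z$.

Suppose there is one. Take a path from $r$ to $z$ whose inner vertices lie in $Y$. For $1\le i,j\le m$, copy it with index $i$ on $X$, index $j$ on $Y$, and index $0$ elsewhere. The copy of $r$ is always the same. The copy of $z$ depends exactly on $i$, and the copies of inner vertices depend on both $i$ and $j$. These paths form an $m$-flower in $C^{\mathcal L}$, a contradiction. ∎

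**Lemma 14.** *There is a computable $s$ such that, in every admissible nesting that is maximal under inclusion of families, all bags have at most $s$ cells.*

*Proof.* As depths are at most $m$, we may argue by induction on the depth. Let $X$ be a node with bag $B$, and let $U$ be the union of the bags above it. By induction, $|U|$ has a computable bound.

Define an auxiliary uncoloured graph $H$ on $B$. Join two cells if they are adjacent in $C$, or if both lie in $\partial Y$ for some child $Y$ of $X$. A path in $H$ yields a path at least as long in $C^{\mathcal L}$, by routing each edge of the second kind through its own copy of $Y$. So $H$ has a depth-first forest with at most $m$ levels.

Let $R\ge2$ be a number fixed below, and suppose $|B|>R^m$. Then the forest has at least $R$ roots, or a vertex with at least $R$ children. Hence there is a set $S\subseteq B$, with $|S|\le m$, such that $H-S$ has at least $R$ components.

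Enlarge each component by adding the children of $X$ whose boundary intersects it, and call the resulting sets *pieces*. Each $\partial Y\cap B$ is a clique of $H$, so each child is added at most once. The pieces are therefore disjoint and connected, and their boundaries lie in $S\cup U$. No piece is a region, since it intersects $B$ and is a proper subset of $X$. A region met by a point that also meets a piece either contains $X$ or is contained in that piece. So adding one piece to $\mathcal L$ gives a strictly larger nesting.

For a piece $D$, consider the points $x^\iota$ such that $x$ meets $D$ and $\iota$ vanishes on the regions containing $X$. The *type* of $D$ is the set of isomorphism types of fragments made of such points, where the copies of the cells of $S\cup U$ are treated as named constants. The number of types has a computable bound $\theta$ that does not depend on $R$. Take $R=K\theta$. Then some $K$ pieces $D_1,\dots,D_K$ have the same type.

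We claim that $\mathcal L'=\mathcal L\cup\{D_1\}$ is admissible. Let $F$ be a fragment of $C^{\mathcal L'}$. Group its points $x^\iota$ with $x$ meeting some $D_i$ according to:

- the index $i$,
- the restriction $\eta$ of $\iota$ to the regions containing $X$, and
- when $i=1$, the value $\iota(D_1)$.

A group shares with the rest of $F$ only copies of cells of $S\cup U$. There are at most $K$ groups, so we can assign them distinct pieces among $D_1,\dots,D_K$.

Permuting the indices of a region is an automorphism of $C^{\mathcal L}$, so equality of types holds for every $\eta$. Each group thus has an isomorphic copy in $C^{\mathcal L}$, over its assigned piece, with the same cells over $S\cup U$. Replace each group by this copy and leave the other points unchanged. This embeds $F$ into $C^{\mathcal L}$.

By Lemma 12, $\mathcal L'$ is admissible, contradicting maximality. Hence $|B|\le R^m$. ∎

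### 4.4 Foldings

Assume that $C_0$ is safe, and fix a winning strategy with snapshots $C_n$ and decisions $\alpha_n$. The empty nesting of $C_0$ is admissible. By Lemma 13 we can choose maximal admissible nestings $\mathcal L_n$ of $C_n$ such that
$$\mathcal L_n\alpha_n\subseteq\mathcal L_{n+1}.$$
The *profile* of a point $x$ of depth $d$ is the sequence $\mathrm{rk}(X_1(x)),\dots,\mathrm{rk}(X_d(x))$.

A *folding* is a sequence $f$ of morphisms $f_n:C_n\to C_n$ that preserve profiles. An *$f$-step* leads from a point $x\in f_n(C_n)$ to $f_{n+1}(x')$, where $x'$ is a successor of $x$. An *$f$-thread* is a sequence of points linked by $f$-steps, starting at any time. The *priority* of a finite thread is the least priority of its points other than the first. The folding is *winning* if all its infinite threads satisfy the parity condition.

A folding has *level $j$ and width $N$* if each $f_n$ fixes all cells in bags of depth at most $j$, and maps each node of depth $j$ onto a subset of that node with at most $N$ cells. In that case, $x$ and $f_n(x)$ meet the same nodes of depth at most $j$. The identity is a winning folding of level $m$ and width $s$.

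**Proposition 15.** *If there is a winning folding of level $j\ge1$ and width $N$, then there is one of level $j-1$ and width $N'$, where $N'$ is computable from the game, $m$ and $N$.*

We prove this in the rest of this subsection. Let $f$ be the given folding, and call the nodes of depth $j$ *leaves*.

**Origins.** Let $X$ be a region of depth at most $j$ at time $n+1$. Its *origin* $\mathrm{org}(X)$ is the deepest node at time $n$, among those of depth at most $j$, that contains the predecessors of all cells of $X$. The origin of the root is the root. Two properties follow from the definitions.

- (O1) If $X$ is at or below $X'$, then $\mathrm{org}(X)$ is at or below $\mathrm{org}(X')$.
- (O2) If an $f$-step leads from $x$ to a point meeting $X$, then $x$ meets $\mathrm{org}(X)$.

Let $\mathrm{prev}(X)$ be the first leaf in the sequence $\mathrm{org}(X),\mathrm{org}^2(X),\dots$, if there is one.

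**Summaries.** For a leaf $Y$ at time $n$, let $P(Y)$ be the set of points of $f_n(C_n)$ that meet $Y$. Their cells lie in $f_n(Y)$ or in the bags above $Y$. So $|P(Y)|\le E$, where $E=|Q|(N+ms)^k$. Number the points of $P(Y)$ from $1$, and likewise the cells of $f_n(Y)$.

For a leaf $Y$ and a later leaf $Y'$, the *summary* $\mathrm{sum}(Y,Y')$ is the set of triples $(i,c,i')$ such that an $f$-thread of priority $c$ leads from the $i$-th point of $P(Y)$ to the $i'$-th point of $P(Y')$. Summaries belong to a finite alphabet determined by $E$ and the priorities.

Call a word $S_1S_2\dots$ over this alphabet *good* if, for every $l_0$ and every sequence of triples $(i_l,c_l,i_{l+1})\in S_l$ with $l\ge l_0$, the sequence $(c_l)$ satisfies the parity condition. This is MSO-definable. Let $\mathcal D$ be a deterministic parity automaton for the good words.

The leaves of all times form a forest, with an edge from $\mathrm{prev}(Y)$ to $Y$. Label each leaf $Y$ with a state $\mathrm{st}(Y)$ of $\mathcal D$. If $\mathrm{prev}(Y)$ is undefined, this is the initial state. Otherwise it is the state reached from $\mathrm{st}(\mathrm{prev}(Y))$ on the letter $\mathrm{sum}(\mathrm{prev}(Y),Y)$.

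Since $f$ is winning, every infinite branch spells a good word, and so carries an accepting run. Lemma 2, applied with the priorities of $\mathcal D$, gives a signature to each leaf.

**The new folding.** The *type* of a leaf $Y$ at time $n$, with parent node $X$, consists of:

- (T1) the numbered list of the points of $P(Y)$ with their profiles, where each cell of $f_n(Y)$ is replaced by its number;
- (T2) the state $\mathrm{st}(Y)$;
- (T3) the summary $\mathrm{sum}(\mathrm{prev}(X),Y)$, if $\mathrm{prev}(X)$ is defined.

The number of types among the children of one node has a bound $\theta$ computable from the game, $m$ and $N$. For each node of depth $j-1$ and each type occurring among its children, choose a child of that type with lexicographically least signature. Write $Y^*$ for the child chosen for the parent and type of $Y$.

Let $g_n$ send each cell of $f_n(Y)$ to the cell of $f_n(Y^*)$ with the same number, and fix the cells outside the leaves. By (T1), $g_n$ sends the $i$-th point of $P(Y)$ to the $i$-th point of $P(Y^*)$, and preserves its profile. Therefore $f'_n=g_n\circ f_n$ defines a folding of level $j-1$ and width $s+\theta N$, with $f'_n(C_n)\subseteq f_n(C_n)$.

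**The new folding is winning.** Let $(x_n)_{n\ge n_0}$ be an infinite $f'$-thread. For each $n>n_0$ there is a successor $x'_n$ of $x_{n-1}$ such that
$$y_n=f_n(x'_n)\qquad\text{and}\qquad x_n=g_n(y_n).$$
So an $f$-step leads from $x_{n-1}$ to $y_n$. The points $x'_n$, $y_n$ and $x_n$ have the same state and profile, and meet the same nodes of depth less than $j$.

Call $n$ a *leaf time* if $y_n$ meets a leaf $Y_n$. Then $x_n$ meets $Y_n^*$. At other times $x_n=y_n$. If there are finitely many leaf times, a suffix of our thread is an $f$-thread and we are done. Assume that there are infinitely many. The next lemma is the one place where we use the strict decrease of ranks.

**Lemma 16.** *There are depths $d_n\le j$, for $n\ge n_0$, such that $d_n=j$ infinitely often and*
$$\mathrm{org}\bigl(X_{d_{n+1}}(y_{n+1})\bigr)=X_{d_n}(x_n)\quad\text{for all }n\ge n_0.$$

*Proof.* For $i\le j$ not exceeding the depth of $y_{n+1}$, let $\mathrm{back}_n(i)$ be the depth of $\mathrm{org}(X_i(y_{n+1}))$. By (O2), this origin is met by $x_n$. By (O1), $\mathrm{back}_n$ is monotone.

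Call a depth *lasting* at time $n$ if it is obtained by composing these maps from arbitrarily late times. Depth $0$ is always lasting. Let $d_n$ be the largest lasting depth at time $n$. As there are finitely many depths, $\mathrm{back}_n$ maps the lasting depths at time $n+1$ onto those at time $n$. By monotonicity, $\mathrm{back}_n(d_{n+1})=d_n$.

Suppose, for a contradiction, that $d_n<j$ for all $n\ge n_1$. We may take $n_1$ to be a leaf time.

For $i\ge1$ not exceeding the depth of $x_n$, let $r_n(i)=\mathrm{rk}(X_i(x_n))$. The point $x'_{n+1}$ meets exactly one component of $X_i(x_n)^+$. This component is a region of $\mathcal L_{n+1}$, and we let $\mathrm{fwd}_n(i)$ be its depth. The map $\mathrm{fwd}_n$ is monotone. Since profiles are preserved, Lemma 13(3) gives
$$r_{n+1}(\mathrm{fwd}_n(i))\le r_n(i),\quad\text{strictly if }\mathrm{fwd}_n(i')=\mathrm{fwd}_n(i)\text{ for some }1\le i'<i. \tag{1}$$

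Let $n\ge n_1$, and suppose that $x_n$ has depth greater than $d_n$. Then
$$\mathrm{fwd}_n(d_n+1)>d_{n+1}. \tag{2}$$
Otherwise $X_{d_{n+1}}(y_{n+1})$ would be a region contained in $X_{d_n+1}(x_n)^+$. As $d_n+1\le j$, its origin would be deeper than $d_n$. By induction from $n_1$, the depth of $x_n$ exceeds $d_n$ and (2) holds for all $n\ge n_1$.

For $t\ge n_1$, define the *track* $\tau_t$ by $\tau_t(t)=d_t+1$ and $\tau_t(n+1)=\mathrm{fwd}_n(\tau_t(n))$. By (2) and monotonicity,
$$\tau_t(n)\ge\tau_{t'}(n)>d_n\qquad\text{for }t\le t'\le n.$$
Two tracks that coincide at some time coincide forever, and we then say that they *merge*. Merging is an equivalence relation. It has at most $m$ classes, because tracks take values in $\{1,\dots,m\}$. By the displayed inequalities, each class is an interval of starting times. Hence some track $\tau$ merges with all later tracks.

By (1), the rank $r_n(\tau(n))$ is constant from some time $n_2$ on. If $\tau(t)>\tau_t(t)$ for some $t\ge n_2$, then this rank would drop at the step where $\tau$ and $\tau_t$ merge. So $\tau(n)=d_n+1$ for all $n\ge n_2$.

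For these $n$, it follows that $X_{d_{n+1}+1}(y_{n+1})$ is contained in $X_{d_n+1}(x_n)^+$. Thus $\mathrm{back}_n$ maps depths above $d_{n+1}$ to depths above $d_n$. Going back from depth $d_n+1$ at arbitrarily late times $n$, we obtain a lasting depth greater than $d_{n_2}$ at time $n_2$. This is a contradiction. ∎

Let $t_1<t_2<\cdots$ be the times after $n_0$ at which $d_t=j$. At the other times, $X_{d_n}(x_n)=X_{d_n}(y_n)$. So Lemma 16 gives
$$\mathrm{prev}(Y_{t_{l+1}})=Y^*_{t_l}.$$
Put $S_l=\mathrm{sum}(Y^*_{t_l},Y_{t_{l+1}})$. By (T2), the states $\mathrm{st}(Y^*_{t_l})$ form a run of $\mathcal D$ on $S_1S_2\dots$. Passing from $Y$ to $Y^*$ does not increase the signature, so this run is accepting by Lemma 2. It starts in a reachable state, and suffixes of good words are good. Hence $S_1S_2\dots$ is good.

It remains to connect these summaries with our thread. We claim that, for $t_l<n\le t_{l+1}$, some $f$-thread from $x_{t_l}$ to $y_n$ has the same priority as $x_{t_l},\dots,x_n$.

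This is clear for $n=t_l+1$. Suppose it holds for some $n<t_{l+1}$. It suffices to make the $f$-thread end in $x_n$ without changing its priority, since we can then append the step to $y_{n+1}$. If $n$ is not a leaf time, there is nothing to do.

Otherwise let $X$ be the parent of $Y_n$. Since $d_n<j$, the node $X$ is at or below $X_{d_n}(y_n)$. By (O1), its iterated origin at time $t_l$ is at or below the leaf $Y^*_{t_l}$, and so equals that leaf. Thus $\mathrm{prev}(X)$ is defined, and belongs to a time in $[t_l,n)$. By (O2), the $f$-thread passes through a point of $P(\mathrm{prev}(X))$.

By (T3), the summaries from $\mathrm{prev}(X)$ to $Y_n$ and to $Y_n^*$ are equal. Also, $y_n$ and $x_n$ have the same number. So the part of the $f$-thread after that point can be replaced by one of equal priority that ends in $x_n$. This proves the claim.

Let $i_l$ be the common number of $y_{t_l}$ and $x_{t_l}$, and let $c_l$ be the priority of $x_{t_l},\dots,x_{t_{l+1}}$. The claim gives $(i_l,c_l,i_{l+1})\in S_l$. As $S_1S_2\dots$ is good, $(c_l)$ satisfies the parity condition, and so does $(x_n)$. This proves Proposition 15. ∎

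### 4.5 The decision procedure

*Proof of Theorem 8.* Using Lemma 12, search for an $m$ for which $C_0$ is safe. Applying the bound of Proposition 15 $m$ times, compute an $N$ with the following property: if the team wins, there is a winning folding of level $0$ and width $N$.

A *certificate* is a sequence $(D_n,\beta_n,h_n)_{n\ge0}$ such that:

- $D_n$ is a snapshot with cells in $T\times\{1,\dots,N\}$, and $\beta_n$ is a decision on it;
- $h_0:C_0\to D_0$ and $h_{n+1}:D_n\beta_n\to D_{n+1}$ are morphisms;
- every sequence $(x_n)$, with $x_0\in D_0$ and $x_{n+1}$ the image under $h_{n+1}$ of a successor of $x_n$, satisfies the parity condition.

If the team wins, a certificate is obtained from the folding by renaming the cells of $f_n(C_n)$ and restricting $\alpha_n$ and $f_n$.

Conversely, a certificate yields a winning strategy. Agent $a$ stores a cell $v$ of $D_n$, initially $h_0(a,o)$ for her first observation $o$. She plays $\beta_n(v)$, and on observing $o'$ she replaces $v$ by $h_{n+1}(v,o')$. Along any outcome, the state and the stored cells form a sequence of points as in the third condition.

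Certificates form an MSO-definable language over a finite alphabet, so their existence is decidable. If one exists, we can compute an ultimately periodic one, and its strategy is finite-state. ∎

## 5 DEL games with long paths or large flowers

Both reductions use games in which the team's choices have no effect on what it observes.

A *signalling structure* is a finite directed graph without dead ends, with initial states and with observation functions for two agents $a$ and $b$. In each round $n\ge0$, the environment extends a sequence $s_0\dots s_n$ that starts in an initial state and follows the edges. Each agent then outputs a letter, as a function of her observations so far.

A *specification* is an MSO property of the infinite sequence of states and outputs. It is *realisable* if some pair of strategies satisfies it against every choice of the environment. The $n$-th information graph of the structure is that of its sequences $s_0\dots s_n$.

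**Lemma 17.** *From a signalling structure and a specification, one can compute a DEL game that the team wins if, and only if, the specification is realisable. The game has propositional actions, team $\{a,b\}$, one opponent and goal $\mathbf{FG}\,p$. Up to isomorphism, its information graphs are those of the structure.*

*Proof.* Take a complete nondeterministic Büchi automaton $\mathcal B$, with one initial state, for the complement of the specification. Valuations store the turn, the state of the structure, a state of $\mathcal B$, and the latest outputs. The atom $p$ says that the state of $\mathcal B$ is not accepting.

There is one world for each initial state of the structure, and all worlds are initial. Agents $a$ and $b$ relate worlds according to their observations. All relations of the opponent are the identity.

The turn passes from $a$ to $b$ to the opponent. Each team member has one action per letter, always available at her turn, which stores that letter. Neither $a$ nor $b$ distinguishes between two actions of the same team member.

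An action of the opponent selects the next state of the structure and the next state of $\mathcal B$. Its precondition says that both transitions are legal. Agents $a$ and $b$ distinguish two such actions only by their observation of the new state of the structure. Everyone distinguishes actions of different players.

Hypotheses (H1)–(H3) hold. Since $\mathcal B$ is complete, cells and their intersections are those of the structure. Finally, a pair of strategies enforces $\mathbf{FG}\,p$ exactly when none of its outcomes has an accepting run in $\mathcal B$. ∎

### 5.1 Paths

The first reduction is the classical one [20, 8]. We include it to exhibit its information graphs. Our Turing machines are deterministic, start on a blank one-way infinite tape, and never move off its left end.

**Proposition 18.** *Synthesis is undecidable over the class of paths coloured alternately by $a$ and $b$, for games of the form given in Lemma 17.*

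*Proof.* The environment may once choose a round $t\ge1$. It then sends a signal to $a$ in round $t$, and a signal to $b$ in round $t$ or $t+1$. Nothing else is observed. With the notation of Example 6, the $n$-th information graph is the path $b_1a_1b_2a_2\dots b_na_nb_\infty a_\infty$.

Let $x^t$ and $y^t$ be the infinite words that $a$ and $b$ output from round $t$ on, when signalled in round $t$. Given a machine, require that $x^1$ be its initial configuration, that $x^t=y^t$, and that $y^{t+1}$ be the successor configuration of $x^t$. Each requirement concerns a single choice of the environment and is MSO-definable. They are jointly realisable exactly when the machine does not halt. ∎

### 5.2 Flowers

For $L\ge1$, let $\mathcal F_L$ be the class of subgraphs of flowers whose centre has colour $b$ and whose petals have $2L$ edges and alternate between $b$ and $a$. Paths in $\mathcal F_1$ have at most six edges.

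**Theorem 19.** *For every $L\ge1$, synthesis is undecidable over $\mathcal F_L$, already for propositional actions, a team of two, one opponent, and the goal $\mathbf{FG}\,p$.*

In the proof, agent $b$ writes a sequence of configurations of a machine. The tips provide a pointer from each position to a position in the next configuration. A single outcome cannot compare the pointers of neighbouring positions, but it can follow pointers forever. We use this to force the pointers to preserve order eventually.

**The structure.** Its states and observations are as follows. The state $\mathit{rest}_2$ is present only if $L\ge2$.

| State | $a$ observes | $b$ observes |
|---|---|---|
| $\mathit{rest}_1$ | $\ast$ | $0$ |
| $\mathit{rest}_2$ | $\ast$ | $\ast$ |
| $\mathit{open}_i$, for $1\le i\le 2L$ | the odd one of $i-1,\ i$ | the even one of $i-1,\ i$ |

The rest states are initial, and every state has a loop. The other edges are
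$$\mathit{rest}_1\to\mathit{open}_1,\qquad \mathit{rest}_1\to\mathit{open}_{2L},\qquad \mathit{open}_1\to\mathit{rest}_1$$
and, if $L\ge2$,
$$\mathit{rest}_2\to\mathit{open}_i\quad(1<i<2L),\qquad \mathit{open}_2\to\mathit{rest}_2 .$$

The *schedule* of a sequence of states records the rounds in which it is open. A *period* is a maximal interval of such rounds. At round $n$, let $r$ be the cell in which $b$ has observed only $0$. Let $z_t$ be the cell in which he observed $0$ before round $t$, and $2L$ from round $t$ on. Every other cell determines the schedule.

A schedule that ends in a period begun in round $t$ belongs to exactly $2L$ sequences, one for each open state. Their edges form a path of length $2L$ from $r$ to $z_t$. A schedule that ends at rest contributes a pendant path at $r$, with one edge if $L=1$ and two edges otherwise. So every information graph belongs to $\mathcal F_L$.

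**The specification.** Fix a machine. Write its configurations as finite *blocks* $\triangleright\,w\,\triangleleft$, where $w$ contains no end marker, and exactly one letter of $w$ carries the head and the control state. Let $\mathrm{next}$ be the usual rule that computes a letter of the next configuration from three consecutive letters. The output alphabet consists of the letters of blocks and an extra letter $!$. The first requirement is:

- (S0) In each state $\mathit{open}_i$ with $i\ge2$, the two agents output the same letter.

The other requirements concern only *main outcomes*, which stay in $\mathit{rest}_1$ and $\mathit{open}_1$. On these, $b$ always observes $0$. So he outputs one word $x=x_0x_1\dots$, whatever the schedule.

For $u\ge0$, a period beginning in round $u+3$ *queries* position $u$ of $x$. Its *answer* is the first round of that period in which $a$ outputs $!$, if there is one.

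- (S1) The word $x$ is a sequence of blocks $B_0B_1\dots$. Infinitely many of them are initial configurations, padded with blanks, and infinitely many are halting.
- (S2) A query whose period lasts forever has an answer. If a query $u$ in $B_n$ has answer $v$, then $v$ is a position of $B_{n+1}$. It is the first position if $u$ is first, and the last if $u$ is last. If $u$ is neither and $B_n$ is not halting, then $x_v=\mathrm{next}(x_{u-1},x_u,x_{u+1})$.
- (S3) Suppose that the periods form an infinite sequence of queries $u_0,u_1,\dots$ with answers $v_0,v_1,\dots$, and that each $u_{i+1}$ lies in the block of $v_i$. If the differences $u_{i+1}-v_i$ are all non-negative, or all non-positive, then only finitely many are non-zero.

These requirements are MSO-definable.

Suppose that (S0) holds. Equality of outputs then propagates along each petal. So in a period of a main outcome that began in round $t$, agent $a$ outputs what $b$ outputs in $z_t$. Her output is thus independent of all earlier periods.

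By (S2), there is therefore a function $\mu$, with $\mu(u)\ge u+3$, such that every query $u$ that stays open until round $\mu(u)$ has answer $\mu(u)$. This function maps $B_n$ into $B_{n+1}$, and preserves first and last positions.

A *walk* is a sequence of positions $u_0,u_1,\dots$ in which $u_{i+1}$ lies in the block of $\mu(u_i)$ and $u_{i+1}\ge\mu(u_i)-1$. The walk *steps left*, *waits* or *steps right* according as $u_{i+1}-\mu(u_i)$ is $-1$, zero or positive. It *drifts* if it takes infinitely many steps in one direction and none in the other.

The environment can query any walk. It keeps the $i$-th period open from round $u_i+3$ to round $\mu(u_i)$. This leaves at least one round of rest before round $u_{i+1}+3$. Hence (S3) implies that no walk drifts.

**Lemma 20.** *If no walk drifts, then for all large $n$ the function $\mu$ is an order-preserving bijection from $B_n$ onto $B_{n+1}$.*

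*Proof.* Write $\langle n,i\rangle$ for the position of $B_n$ at distance $i$ from its last position. Call $i$ *stable* if, for all large $n$, this position exists and $\mu\langle n,i\rangle=\langle n+1,i\rangle$. Distance $0$ is stable.

If every distance were stable, a walk could wait at distance $0$ until distance $1$ has stabilised, step left, wait until distance $2$ has stabilised, and so on. It would drift. So there is an $i$ such that distances $0,\dots,i$ are stable from some block $n_0$ on, while $i+1$ is not stable.

Suppose that $\langle n,i\rangle$ is the first position of $B_n$ for some $n\ge n_0$. Since $\mu$ preserves first positions, the same holds in all later blocks, and the lemma follows.

Otherwise $\langle n,i+1\rangle$ exists for all $n\ge n_0$. Write $\mu\langle n,i+1\rangle=\langle n+1,e_n\rangle$. Then $e_n\ne i+1$ infinitely often, and there are two cases.

- Infinitely often $e_n\le i$. From a distance at most $i$, a walk can reach distance $i$ by left steps and wait there. It then steps left to $\langle n,i+1\rangle$ for some $n$ with $e_n\le i$, and $\mu$ carries it back to a distance at most $i$. Repeating this gives a walk that drifts left.
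- For all large $n$ we have $e_n\ge i+1$, and infinitely often $e_n>i+1$. Then the positions $\langle n,i+1\rangle$, for large $n$, form a walk that drifts right.

Both cases contradict the hypothesis. ∎

*Proof of Theorem 19.* By Lemma 17, it suffices to show that the specification is realisable if, and only if, the machine halts.

Suppose that the machine halts. Write its computation in blocks of a common length $\ell\ge3$, and let $x$ repeat this computation forever. In a period begun in round $t$, every cell other than $r$ determines $t$. Let all these cells output $!$ in round $t-3+\ell$, and a fixed other letter in the remaining rounds. Then $\mu(u)=u+\ell$, and (S0)–(S2) hold. In (S3), the offset of the query within its block changes by $u_{i+1}-v_i$ at each step. Offsets are bounded, so (S3) holds too.

Conversely, suppose that the specification is realised. By Lemma 20, from some block on, all blocks have the same length and $\mu$ preserves offsets. By (S1), take a later initial block and the first halting block from there on. By (S2), each block of this segment after the first is obtained from the previous one by the rule $\mathrm{next}$. The head never leaves the available tape, because every block contains it. So these blocks form a halting computation. ∎

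**Remark 21.** Goals $\mathbf F\psi$, with $\psi$ epistemic, are decidable over $\mathcal F_L$ by the method of [3]. In the finite game of Section 4.1, let the states record whether $\psi$ has held, and discard the points in which it has. By König's lemma, the team wins exactly when finitely many decisions lead to the empty snapshot. This property is the same for two snapshots that have morphisms into each other.

When paths are bounded, this equivalence has finitely many classes, which can be explored. Indeed, define types as in Lemma 11, with states in place of valuations. Two snapshots with the same set of root types then map into each other. Theorem 19 thus also shows that finiteness up to homomorphic equivalence does not give decidability for unobservable conditions.

### 5.3 Proof of the dichotomy

*Proof of Theorem 7.* Paths and flowers are connected. So if $\mathcal C$ is slim, every game over $\mathcal C$ is slim, and Theorem 9 applies. Suppose now that $\mathcal C$ is not slim.

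Assume first that $\mathcal C$ contains arbitrarily long paths. With two colours, these paths alternate. With more colours, cut a long path into consecutive pairs of vertices, and keep the pairs with the most frequent ordered pair of colours. They form a long alternating path, which is a topological minor of the original one. In either case there are colours $a$ and $b$ such that $\mathcal C$ contains all paths alternating between them. Proposition 18 applies.

Otherwise paths are bounded, and $\mathcal C$ contains arbitrarily large flowers. Their petals carry finitely many colour sequences. Apply the pigeonhole principle first to the petals of each tip, and then to the tips. This gives one sequence such that $\mathcal C$ contains arbitrarily large flowers whose petals all carry it. Let $b$ and $a$ be its first two colours.

With two colours, the sequence alternates and ends with $b$, so $\mathcal F_L\subseteq\mathcal C$ for some $L$. Under closure by topological minors, keeping only the first inner vertex of each petal gives $\mathcal F_1\subseteq\mathcal C$. Theorem 19 applies. ∎

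**Remark 22.** The same dichotomy holds for finite games with parity conditions. The positive direction is Theorem 8. For the negative direction, the product of a signalling structure with the automaton $\mathcal B$ is a finite game with a co-Büchi condition and the same information graphs. In that setting we may also let agents observe their own outputs. Under a fixed strategy these outputs are determined by earlier observations, so the graphs do not change.

## 6 Conclusion

Synthesis for LTLK goals is decidable in DEL games whose information graphs have bounded paths and bounded flowers. This gives one explanation for the decidability of public actions and of propositional actions with hierarchical information, and it covers games of neither kind. The condition is also necessary for classes over finitely many agents that are closed under topological minors, and for two-agent classes closed under subgraphs. Flowers show that decidability for reachability goals does not always extend to temporal goals.

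Our procedure is non-elementary, which is unavoidable for a class containing all hierarchical games [19, 20]. It does not recover the 2EXPTIME bound of [15] for public actions, and we leave open the complexity for a fixed slimness bound. The dichotomy concerns classes of graphs, and does not classify individual presentations. For three or more active agents, we also leave open the classification of classes that are closed only under subgraphs.
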